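# Optimally conditioned ptychographic imaging for arbitrary window shapes via Gram matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct ptychographic reconstruction divides the data by the ambiguity function of the window. This function has zeros for symmetric windows and is negligible on most of its domain for smooth ones. In this paper we show that neither defect prevents optimally conditioned recovery of typical objects. We develop a polynomial-time completion algorithm that keeps only $O(d\log d)$ of the lifted coefficients of an object with $d$ pixels. For a complex Gaussian $N\times N$ object and a window of width $\delta$ and arbitrary fixed shape, it amplifies arbitrary noise by at most $(N/\delta+\delta)N^{o(1)}$. Up to the factor $N^{o(1)}$, no method does better if $\delta\le\sqrt N$ or if the shape is Lipschitz. The same holds in one dimension under a mild condition at one edge of the window. Without noise, $(4+o(1))d$ coefficients determine almost every one-dimensional object by linear algebra.

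## 1 Introduction

In ptychographic phase retrieval, an object $x_0\in\mathbb C^d$ is to be reconstructed from the intensities

$$y(z)=|x_0^*\pi(z)w|^2+n(z). \tag{1}$$

Here $w$ is a known window, $\pi(z)$ runs through all shifts and modulations, and $n$ is unknown noise. A global phase factor does not change the data, so errors are measured by

$$\operatorname{dist}(x,x_0)=\min_{\vartheta\in\mathbb R}\|x-e^{i\vartheta}x_0\|_2 .$$

### 1.1 Ptychography and the lost subspace

The data depend linearly on $x_0x_0^*$. After a Fourier transform, they consist of the Fourier coefficients of the diagonals of this matrix, each multiplied by a factor that depends only on $w$. Coefficients with a zero or tiny factor are lost.

Forstner, Krahmer, Melnyk and Sissouno [1] proposed to restore lost coefficients from the rank-one structure. They obtain a linear system when one diagonal is complete and every other diagonal lacks at most one coefficient. Their experiments suggest that discarding more coefficients improves noise robustness, but their theory does not cover this.

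This leaves a basic question open: is ptychography with a badly conditioned linear step itself badly conditioned? For smooth windows, an answer has to cope with the loss of almost all coefficients. We show that for typical objects the answer is no, and we determine the condition number up to a subpolynomial factor.

### 1.2 Overview of related work

The linear step is Wigner distribution deconvolution [2]. The error bounds for *BlockPR* and its relatives [3, 4, 5] deteriorate with the smallest factor that is inverted. Lower Lipschitz bounds for local measurements appear in [6]. Melnyk and Römer [7] restore the zero frequency of every diagonal. Whether an arbitrary number of missing coefficients can be completed at reasonable cost is Question 8.2 of the survey [8].

More is known about uniqueness. Almost all objects are determined when the window does not vanish on its support [9]. Bartusel [10] shows that every object is determined when a suitably placed ninth of the coefficients is missing, or a quarter in prime dimension. In the continuous setting, de Dios Pont, Jaming, Liehr and Taylor [11] allow any bounded open zero set. For the untruncated Gaussian window, holomorphy yields stability estimates [12] and a semidefinite reconstruction method [13]. We know of no earlier polynomial bound on the noise amplification that covers arbitrary window shapes.

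Our method draws on several known ideas. Extracting an object from the kernel of a moment matrix underlies MUSIC [14] and flat extension theorems [15], and a similar kernel is used in [16] to learn a Hamiltonian from an eigenstate. Our iteration is in the spirit of Cadzow's method [17]. Frame bounds for time-frequency shifts of a random vector are studied in [18, 19].

## 2 Preliminaries

### 2.1 Notation and Fourier transform basics

Let $s\in\{1,2\}$ and $d=N^s$. Vectors in $\mathbb C^d$ are indexed by $\mathbb Z_N^s$. For $z=(r,\xi)$ in $\mathcal P:=\mathbb Z_N^s\times\mathbb Z_N^s$ we set

$$(\pi(z)x)_j=e^{2\pi i\xi\cdot j/N}x_{j+r}.$$

With $\omega(z,z'):=e^{2\pi i(r\cdot\xi'-r'\cdot\xi)/N}$, these unitary matrices satisfy

$$\pi(z)\pi(z')=e^{2\pi i r\cdot\xi'/N}\pi(z+z')=\omega(z,z')\pi(z')\pi(z), \tag{2}$$

$$\operatorname{tr}\big(\pi(z)^*\pi(z')\big)=d\,\mathbb 1_{z=z'},\qquad \frac1d\sum_{z\in\mathcal P}\pi(z)gg^*\pi(z)^*=\|g\|_2^2\,I. \tag{3}$$

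The *ambiguity function* $A_x(u):=x^*\pi(u)x$ lists the Fourier coefficients of the diagonals of $xx^*$. It satisfies $|A_x(-u)|=|A_x(u)|$.

Put $Y_{x,w}(z):=|x^*\pi(z)w|^2$, and let $(\mathcal Fy)(u):=\frac1d\sum_z\omega(u,z)y(z)$ be the unitary Fourier transform on $\mathcal P$. Inserting $ww^*=\frac1d\sum_u\overline{A_w(u)}\pi(u)$ gives the classical identity

$$\mathcal FY_{x,w}=A_x\overline{A_w}. \tag{4}$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For Hermitian $M$, let $\Pi(M)$ be the orthogonal projection onto $d$ leading eigenvectors. For a projection $P$ we write $P^\perp=I-P$. If $\lambda_d(M)-\lambda_{d+1}(M)\ge\eta>0$ and $M'$ is Hermitian, then

$$\|\Pi(M)-\Pi(M')\|\le\tfrac2\eta\|M-M'\|,\qquad \|\Pi(M)-\Pi(M')\|_F\le\tfrac2\eta\|M-M'\|_F. \tag{5}$$

The first bound follows from the Davis–Kahan theorem [20]. For the second, $D=\Pi(M)-\Pi(M')$ satisfies $\frac\eta2\|D\|_F^2\le\operatorname{tr}(MD)\le\operatorname{tr}((M-M')D)$.

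### 2.2 Model

We observe (1) for all $z\in\mathcal P$. For $s=1$ this is the model of [1] with all shifts, up to relabelling and conjugation of the window. For a fixed $\kappa\in(0,1)$ we assume

$$\|w\|_2=1,\qquad \operatorname{supp}w\subset\{0,\dots,\delta-1\}^s,\qquad |A_w(r,0)|\ge\tfrac12\quad\text{for }|r|_\infty\le\kappa\delta. \tag{6}$$

The last condition says that $w$ is correlated with its small shifts. Positive constants $c,C$ depend at most on $\kappa$, unless indicated otherwise.

Every window of fixed shape satisfies (6). Precisely, a *profile* is a Riemann integrable $\varphi:\mathbb R^s\to\mathbb C$ that vanishes outside $[0,1]^s$ and has $\int|\varphi|^2>0$. The window *sampled from* $\varphi$ is the unit vector with $w_j\propto\varphi((j+\frac12)/\delta)$. The step functions built from these samples converge to $\varphi$ in $L^2$, so their autocorrelations converge uniformly to that of $\varphi$, which is continuous. Hence (6) holds for some $\kappa=\kappa(\varphi)$ and all large $\delta\le N/2$.

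For $s=1$, we say that $\varphi$ has a *regular edge* if, on some interval $(0,t_0]$, it is continuous, has no zeros, and its argument stays in an interval of length $\pi/3$. It may decay arbitrarily fast at $0$. Examples are the Gaussian and exponential windows of [1], rectangular and Hann windows, the standard $C^\infty$ bump functions, and their products with continuous phase factors.

A *standard Gaussian* object has independent $\mathcal{CN}(0,1)$ entries, so its direction is uniformly distributed. For such objects $\|Y_{x_0,w}\|_2$ is typically of order $\|x_0\|_2^2$. Thus $\|n\|_2/\|x_0\|_2^2$ is the relative noise level.

### 2.3 The linear inversion step

By (4), whenever $A_w(u)\ne0$ we can form

$$a(u):=\frac{(\mathcal Fy)(u)}{\overline{A_w(u)}}=A_{x_0}(u)+e(u),\qquad e(u)=\frac{(\mathcal Fn)(u)}{\overline{A_w(u)}}. \tag{7}$$

The numbers $|A_w(u)|$ are the singular values analyzed in [1]. For a $C^\infty$ profile, summation by parts gives $|A_w(r,\xi)|\le C_{\varphi,p}(1+\delta|\xi|/N)^{-p}$ for every $p$, where $|\xi|_\infty\le N/2$. So even within the band $|r|_\infty<\delta$, all but a vanishing fraction of them decay faster than any power of $\delta$.

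## 3 Results

Our main result concerns Algorithm 1 below, run on the values (7) with the parameters of Section 3.3.

**Theorem 1.** *Let $N\ge N_0(\kappa)$ and $\log N\le\delta\le N/\log^{11}N$. Let $w$ satisfy (6), and let $x_0$ be standard Gaussian. With probability at least $1-d^{-10}$, for every noise $n$ and every number $T$ of iterations, the output $x$ satisfies*

$$\frac{\operatorname{dist}(x,x_0)}{\|x_0\|_2}\le L\Big(\frac N\delta+\delta\Big)\Big(\frac{\|n\|_2}{\|x_0\|_2^2}+2^{-T}\Big),$$

*where $L$ can be taken as follows.*

1. *If $s=2$, then $L=\exp\big(C(\log N)^{1/2}(\log\log N)^{3/2}\big)=N^{o(1)}$.*
2. *If $s=1$, then $L=N^C$.*
3. *If $s=1$, $w$ is sampled from a fixed profile with a regular edge, and $\kappa\le t_0/2$, then $L=N^{o(1)}$, uniformly in $\delta$.*

Beyond (6), nothing is assumed about the zeros or the decay of $A_w$. The noise may be large and may depend on $x_0$. The next statement shows that the factor $N/\delta+\delta$ belongs to the problem itself.

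**Proposition 2.** *Let $d\ge100$ and $\|w\|_2=1$. Suppose that some reconstruction map $y\mapsto x$ satisfies*

$$\frac{\operatorname{dist}(x,x_0)}{\|x_0\|_2}\le M\frac{\|n\|_2}{\|x_0\|_2^2}+\frac14$$

*for all $n$ and all $x_0$ in a set of standard Gaussian measure at least $2/3$. Then*

$$M\ge\tfrac1{18}\Big(1-\max_{t\neq0}|A_w(t)|^2\Big)^{-1/2}.$$

*In particular, $M\ge cN/\delta$ for every window supported in a cube of side $\delta\le N/2$. If $w$ is sampled from a profile that is Lipschitz on $\mathbb R^s$ and $\delta$ is large, then also $M\ge c_\varphi\delta$.*

Thus cases 1 and 3 of Theorem 1 are optimal up to $N^{o(1)}$ for Lipschitz profiles, and for all windows they cover when $\delta\le\sqrt N$. In the latter range, each of these windows is within a factor $N^{o(1)}$ of the best window of the same width.

### 3.1 Completion from a difference set

Fix $\Lambda\subset\mathcal P$. For $v\in\mathbb C^d$, let $\Phi(v)$ be the $d\times|\Lambda|$ matrix with columns $d^{-1/2}\pi(z)v$, $z\in\Lambda$. Define the linear map

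$$\mathcal G(X):=\Big(\tfrac1d\operatorname{tr}\big(X\pi(z)^*\pi(z')\big)\Big)_{z,z'\in\Lambda},\qquad\text{so that}\quad \mathcal G(vv^*)=\Phi(v)^*\Phi(v).$$

We work with the Gram matrix $G:=\mathcal G(x_0x_0^*)$ of the shifted copies of the object. By (2),

$$G_{z,z'}=\tfrac1d\,e^{-2\pi i r\cdot(\xi'-\xi)/N}A_{x_0}(z'-z). \tag{8}$$

So $G$ involves only the coefficients in $\Lambda-\Lambda$, and its rank is at most $d$. Let $P$ be the orthogonal projection onto its range. Then $x_0$ solves the *linear* system $\Phi(v)P^\perp=0$.

To quantify how well this system determines $x_0$, we define, for $S,U\subset\mathcal P$ with $U\neq\emptyset$,

$$F_S:=\frac1d\sum_{z\in S}\pi(z)x_0x_0^*\pi(z)^*,\qquad \gamma(U):=\min_{t\neq0}\frac1{|U|}\sum_{u\in U}\big(1-\operatorname{Re}\omega(t,u)\big).$$

The spectral gap $\gamma(U)\in[0,2]$ is positive exactly when $U$ generates $\mathcal P$. We also write $\Lambda_u:=\Lambda\cap(\Lambda-u)$.

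**Lemma 3.** *Let $\gamma=\gamma(U)>0$ and $\alpha>0$. Suppose that*

$$F_\Lambda\preceq\beta I\qquad\text{and}\qquad F_{\Lambda_u}\succeq\alpha I\quad\text{for all }u\in U. \tag{9}$$

*Then, for every $v\in\mathbb C^d$,*

$$\frac{|\Lambda|}{d}\min_{\lambda\in\mathbb C}\|v-\lambda x_0\|_2^2\le\frac{9\beta}{\alpha\gamma}\|\Phi(v)P^\perp\|_F^2 .$$

As a first consequence, nearly all coefficients can be completed exactly.

**Theorem 4.** *Let $s=1$, $2\le m\le\sqrt d$, $k=\lceil d/(m-1)\rceil$ and $\Lambda=\{0,\dots,m-1\}\times\{0,\dots,k-1\}$. Then*

$$|\Lambda-\Lambda|\le4d+\frac{2d}{m-1}+2m.$$

*For almost every $x_0$, the solutions of $\Phi(v)P^\perp=0$ are exactly the multiples of $x_0$. Moreover, $x_0x_0^*$ is the only $X\succeq0$ with $\operatorname{tr}(X\pi(u))=A_{x_0}(u)$ for all $u\in\Lambda-\Lambda$.*

Since $A_{x_0}(-u)$ is determined by $A_{x_0}(u)$, these data amount to $(4+o(1))d$ real numbers as $m\to\infty$. The object has $2d-1$ real degrees of freedom. No diagonal needs to be complete.

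### 3.2 Gram Matrix Completion Algorithm

For a general window, $A_w$ also has zeros inside $\Lambda-\Lambda$. Let $Z=-Z$ be a set of lost coefficients in $\Lambda-\Lambda$, with $0\notin Z$. For a matrix $E$ indexed by $\Lambda$, let $E_Z$ keep the entries with $z'-z\in Z$ and set the others to zero. The algorithm restores $G_Z$ from the rank constraint and then solves a robust version of the linear system.

> **Algorithm 1: Phase retrieval by Gram matrix completion**
>
> **Input:** values $a(u)$ for $u\in(\Lambda-\Lambda)\setminus Z$, and parameters $\alpha,\beta,T$.
>
> **Output:** an estimate $x$ of $x_0$ up to a global phase.
>
> 1. Insert $a$ in place of $A_{x_0}$ in (8), with zeros where $z'-z\in Z$. Let $G^{\rm obs}$ be the Hermitian part of the result, and set $E_0=0$.
> 2. For $\ell=0,\dots,T-1$, set $P_\ell=\Pi(G^{\rm obs}+E_\ell)$. Let $E_{\ell+1}$ minimize $\|P_\ell^\perp(G^{\rm obs}+E)P_\ell^\perp\|_F$ over Hermitian $E$ with $E=E_Z$ and $\|E\|\le\varepsilon:=\alpha^2/(64\beta)$.
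> 3. Set $P_T=\Pi(G^{\rm obs}+E_T)$. Let $\widehat X$ minimize $\operatorname{tr}(P_T^\perp\mathcal G(X))$ subject to $X\succeq0$, $\operatorname{tr}X=1$ and $\mathcal G(X)\preceq\frac{2\beta}dI$.
> 4. Return $x=\sqrt{|a(0)|}\,\tilde x$, where $\tilde x$ is a unit top eigenvector of $\widehat X$.

All minimizations are semidefinite programs of size polynomial in $d$, which we treat as solved exactly. The following guarantee is deterministic.

**Theorem 5.** *Let $a=A_{x_0}+e$ on $(\Lambda-\Lambda)\setminus Z$. Assume that*

**(A1)** *$d/2\le\|x_0\|_2^2\le2d$, and (9) holds for some $U$ with $\gamma=\gamma(U)>0$;*

**(A2)** *$F_Z\preceq\frac\alpha8I$ and $\|G_Z\|\le\varepsilon$.*

*Then, for every $e$, the output of Algorithm 1 satisfies*

$$\frac{\operatorname{dist}(x,x_0)}{\|x_0\|_2}\le\frac{C}{\sqrt\gamma}\Big(\frac\beta\alpha\Big)^3\Big(\frac{\|e\|_2}d+2^{-T}\Big)$$

*with an absolute constant $C$.*

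### 3.3 Choice of the parameters

In the setting of Theorem 1, put

$$K=\Big(\frac{30\log d}{\log\log d}\Big)^{1/s},\qquad m=\Big\lfloor\frac{\kappa\delta}6\Big\rfloor,\qquad k=\Big\lceil\frac{KN}m\Big\rceil,$$

$$B_p=\{(r,\xi):|r|_\infty\le pm,\ |\xi|_\infty\le pk\}.$$

For large $N$ we have $12\max(m,k)<N$ and $K^sd\le|B_1|\le|B_6|\le CK^sd$. We choose

$$\Lambda=B_3,\qquad U=B_1,\qquad\alpha=16,\qquad\beta=\log^3d .$$

Then $\Lambda-\Lambda=B_6$, and every coefficient outside this box is discarded. Finally, let $\tau\in[0,1]$ be the largest threshold for which

$$Z:=\{u\in B_6:|A_w(u)|<\tau\}$$

has at most $d/\log^9d$ elements. This set is symmetric and does not contain $0$.

The box has to be large enough for (A1) and (A2) to hold, and small enough for $\tau$ to stay large. The next two statements show that this choice meets both requirements.

**Proposition 6.** *In the setting of Theorem 1, $\gamma(B_1)^{-1/2}\le C(N/\delta+\delta)$. Assumptions (A1) and (A2) hold with probability at least $1-d^{-10}$.*

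**Proposition 7.** *In each case of Theorem 1, $1/\tau$ is bounded by an expression of the form given there for $L$.*

## 4 Proofs

### 4.1 The kernel of the Gram matrix and proof of Theorem 4

Write $\Phi=\Phi(x_0)$, so that $\Phi^*\Phi=G$ and $\Phi\Phi^*=F_\Lambda$.

*Proof of Lemma 3.* Since $P=\Phi^*F_\Lambda^{-1}\Phi$, there is a $d\times d$ matrix $V$ with $\Phi(v)P=V\Phi$. Put $V_z=\pi(z)^*V\pi(z)$. Then

$$\varrho^2:=\|\Phi(v)P^\perp\|_F^2=\|\Phi(v)-V\Phi\|_F^2=\frac1d\sum_{z\in\Lambda}\|v-V_zx_0\|_2^2 .$$

By (2), $V_{z+u}=\pi(z)^*V_u\pi(z)$. For $u\in U$, the lower bound in (9) therefore gives

$$\alpha\|V-V_u\|_F^2\le\frac1d\sum_{z\in\Lambda_u}\|(V-V_u)\pi(z)x_0\|_2^2=\frac1d\sum_{z\in\Lambda_u}\|(V_z-V_{z+u})x_0\|_2^2\le4\varrho^2 .$$

Expand $V=\sum_t\lambda_t\pi(t)$. Then $V_u=\sum_t\lambda_t\omega(t,u)\pi(t)$, and (3) yields

$$\frac1{|U|}\sum_{u\in U}\|V-V_u\|_F^2\ge2\gamma d\sum_{t\ne0}|\lambda_t|^2=2\gamma\|V-\lambda_0I\|_F^2 .$$

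Hence $\|V-\lambda_0I\|_F^2\le2\varrho^2/(\alpha\gamma)$. Using $\|\Phi\|^2\le\beta$, $\alpha\le\beta$ and $\gamma\le2$, we conclude that

$$\sqrt{|\Lambda|/d}\,\|v-\lambda_0x_0\|_2=\|\Phi(v)-\lambda_0\Phi\|_F\le\varrho+\sqrt\beta\,\|V-\lambda_0I\|_F\le3\sqrt{\frac\beta{\alpha\gamma}}\,\varrho.\qquad\square$$

*Proof of Theorem 4.* The count follows from $|\Lambda-\Lambda|\le(2m-1)(2k-1)$ and $2k-1\le 2d/(m-1)+1$.

Take the generating set $U=\{(1,0),(0,1)\}$. Since $k\ge m$, both sets $\Lambda_u$ have at least $(m-1)k\ge d$ elements. Malikiosis [21] proved that for $s=1$ and almost every $x_0$, any $d$ of the $d^2$ vectors $\pi(z)x_0$ are linearly independent. So (9) holds for some $\alpha,\beta>0$, and Lemma 3 identifies the solutions of the linear system.

If $X=\sum_jv_jv_j^*$ has the same coefficients on $\Lambda-\Lambda$, then $\mathcal G(X)=G$. Thus $\sum_j\|\Phi(v_j)P^\perp\|_F^2=\operatorname{tr}(P^\perp G)=0$, and every $v_j$ is a multiple of $x_0$. The coefficient $u=0$ fixes the trace of $X$. $\square$

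### 4.2 Recovery of lost entries and proof of Theorem 5

Since $\operatorname{tr}F_\Lambda=|\Lambda|\|x_0\|_2^2/d$ and $\|F_\Lambda\|\ge\|x_0\|_2^2/d$, assumption (A1) implies

$$\alpha/2\le|\Lambda|/d\le2\beta,\qquad\beta\ge1/2. \tag{10}$$

We have $G^{\rm obs}=G-G_Z+R$ with a Hermitian noise matrix $R$. Each difference occurs at most $|\Lambda|$ times in (8), so

$$\sigma:=\|R\|_F\le\frac{\sqrt{|\Lambda|}}d\|e\|_2\le\sqrt{2\beta/d}\,\|e\|_2. \tag{11}$$

The matrix $G$ has rank $d$ and satisfies $\alpha P\preceq G\preceq\beta P$.

**Step 1: the kernel of $G$ detects errors in the lost entries.** Let $\Delta=\Delta_Z$ be Hermitian. Its column $z$ is supported in $z+Z$, and $F_{z+Z}$ is unitarily equivalent to $F_Z$. Applying (A2) to each column gives

$$\alpha\|P\Delta\|_F^2\le\|\Phi\Delta\|_F^2\le\tfrac\alpha8\|\Delta\|_F^2.$$

Consequently,

$$\|P^\perp\Delta P^\perp\|_F^2\ge\|\Delta\|_F^2-2\|P\Delta\|_F^2\ge\tfrac34\|\Delta\|_F^2. \tag{12}$$

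**Step 2: the iteration contracts.** Put $\Delta_\ell=E_\ell-G_Z$. Then $\|\Delta_\ell\|\le2\varepsilon$ and $P_\ell=\Pi(G+\Delta_\ell+R)$. We compare $P_\ell$ with $P_\ell':=\Pi(G+\Delta_\ell)$. The $d$-th eigenvalue gap of $G$ is at least $\alpha$, and that of $G+\Delta_\ell$ is at least $\alpha-4\varepsilon\ge\alpha/2$. By (5),

$$\|P_\ell'-P\|\le\frac{4\varepsilon}\alpha,\qquad\|P_\ell'-P\|_F\le\frac{2\|\Delta_\ell\|_F}\alpha,\qquad\|P_\ell-P_\ell'\|_F\le\frac{4\sigma}\alpha. \tag{13}$$

Since $PG=G$, we have $P_\ell'^\perp GP_\ell'^\perp=(P-P_\ell')G(P-P_\ell')$. Hence

$$\|P_\ell^\perp(G+R)P_\ell^\perp\|_F\le\sigma+\frac{8\beta\sigma}\alpha+\frac{8\beta\varepsilon}{\alpha^2}\|\Delta_\ell\|_F\le\frac{9\beta\sigma}\alpha+\frac18\|\Delta_\ell\|_F .$$

The left side is the objective in step 2 of the algorithm at the feasible point $E=G_Z$. Optimality of $E_{\ell+1}$ and the triangle inequality give

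$$\|P_\ell^\perp\Delta_{\ell+1}P_\ell^\perp\|_F\le\frac{18\beta\sigma}\alpha+\frac14\|\Delta_\ell\|_F .$$

On the other hand, (12) and (13) show that

$$\begin{aligned}\|P_\ell^\perp\Delta_{\ell+1}P_\ell^\perp\|_F&\ge\Big(\frac{\sqrt3}2-2\|P_\ell'-P\|\Big)\|\Delta_{\ell+1}\|_F-2\|P_\ell-P_\ell'\|_F\|\Delta_{\ell+1}\|\\&\ge\frac12\|\Delta_{\ell+1}\|_F-\frac\sigma4 .\end{aligned}$$

Thus $\|\Delta_{\ell+1}\|_F\le\frac12\|\Delta_\ell\|_F+37\beta\sigma/\alpha$. We iterate, starting from $\|\Delta_0\|_F\le\|G\|_F\le\beta\sqrt d$. Together with (5), (10) and (11), this yields

$$D:=\|P_T-P\|_F\le\frac2\alpha\big(\sigma+\|\Delta_T\|_F\big)\le C\sqrt d\,\Big(\frac\beta\alpha\Big)^2\Big(\frac{\|e\|_2}d+2^{-T}\Big). \tag{14}$$

**Step 3: extraction of the object.** The matrix $X_*=x_0x_0^*/\|x_0\|_2^2$ is feasible in step 3 of the algorithm, and $\mathcal G(X_*)P^\perp=0$. For every feasible $X$, the upper bound on $\mathcal G(X)$ implies

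$$\Big|\,\|\mathcal G(X)^{1/2}P_T^\perp\|_F-\|\mathcal G(X)^{1/2}P^\perp\|_F\Big|\le\sqrt{2\beta/d}\,D .$$

Applying this to $X_*$ and to the minimizer $\widehat X$ gives $\operatorname{tr}(P^\perp\mathcal G(\widehat X))\le8\beta D^2/d$.

Now write $\widehat X=\sum_jv_jv_j^*$ and apply Lemma 3 to each $v_j$. With (10) we obtain

$$1-\operatorname{tr}(\widehat XX_*)=\sum_j\min_\lambda\|v_j-\lambda x_0\|_2^2\le\frac{144\beta^2D^2}{\alpha^2\gamma d}.$$

The matrix $\tilde x\tilde x^*$ is a rank-one projection closest to $\widehat X$, and $\|\widehat X\|_F\le1$. Therefore

$$\operatorname{dist}\Big(\tilde x,\frac{x_0}{\|x_0\|_2}\Big)^2\le\|\tilde x\tilde x^*-X_*\|_F^2\le4\|\widehat X-X_*\|_F^2\le8\big(1-\operatorname{tr}(\widehat XX_*)\big).$$

Finally, $\big|\sqrt{|a(0)|}-\|x_0\|_2\big|\le|e(0)|/\|x_0\|_2$. Inserting (14) completes the proof. $\square$

### 4.3 Random objects and proof of Proposition 6

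The upper bounds come from the following lemma, which is proved in the Appendix.

**Lemma 8.** *Let $b$ be a symmetric $\{0,1\}$-matrix indexed by $\mathcal P$, with at most $\zeta\le d$ ones in each row. For standard Gaussian $x_0$, put $\Gamma_{z,z'}=\frac1d b_{z,z'}\,x_0^*\pi(z)^*\pi(z')x_0$. Then, with probability at least $1-d^{-20}$,*

$$\|\Gamma-\operatorname{diag}(b_{z,z})\|\le C\log d\,\sqrt{\zeta/d}.$$

**The spectral gap.** For $t\neq0$, the average of $\omega(t,u)$ over $u\in B_1$ is a product of kernels

$$\frac1{2p+1}\sum_{|l|\le p}e^{2\pi ilj/N},\qquad p\in\{m,k\}.$$

Each has modulus at most $1$. At least one has $j\not\equiv0 \pmod N$, and hence modulus at most $1-c(p/N)^2$. So $\gamma(B_1)^{-1/2}\le C(N/m+N/k)\le C(N/\delta+\delta)$.

**Upper bounds.** The bounds on $\|x_0\|_2$ fail with probability at most $2e^{-cd}$. If $|S|\le cd/\log^2d$ with $c$ small, Lemma 8 with $b=\mathbb 1_{S\times S}$ gives $\|F_S\|=\|\Gamma\|\le2$. In particular, $F_Z\preceq2I=\frac\alpha8I$. Splitting $\Lambda$ into at most $CK^s\log^2d$ such sets gives $F_\Lambda\preceq\beta I$ for large $N$.

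Next, let $b$ indicate the pairs in $\Lambda\times\Lambda$ with difference in $Z$. Since $0\notin Z$, Lemma 8 gives

$$\|G_Z\|\le C(\log d)^{-7/2}\le4(\log d)^{-3}=\varepsilon.$$

**The lower bound.** Since $B_2\subset\Lambda_u$ for every $u\in B_1$, it remains to show that $F_{B_2}\succeq16I$. We reduce this to $d^2$ scalar inequalities.

Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^s$. Let $g$ be the unit vector with $g_j\propto\chi(j/m)$, and put $g_z=\pi(z)g$. By (3), $\mu(z):=|A_g(z)|^2/d$ is a probability distribution on $\mathcal P$.

This distribution is concentrated on $B_1$. It vanishes for $|r|_\infty>m$. For each remaining $r$, the sixth differences of $j\mapsto\overline{g_j}g_{j+r}$ in a coordinate direction have size $O(m^{-s-6})$ and are supported on $O(m^s)$ points. Parseval's identity in $\xi$ and summation over $r$ give

$$\sum_{r,\xi}|1-e^{2\pi i\xi_l/N}|^{12}\mu(r,\xi)\le Cm^{-12},\qquad 1\le l\le s.$$

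Hence $\mu(\mathcal P\setminus B_1)\le C(N/(mk))^{12}\le CK^{-12}$.

For all vectors $x,v$ we have

$$\sum_zY_{g,g}(z)Y_{v,x}(z)=\sum_zY_{x,g}(z)Y_{v,g}(z),$$

because by (4) both sides equal $\sum_u|A_g(u)|^2A_x(u)\overline{A_v(u)}$. We take $x=\pi(t)x_0$, sum over $t\in B_1$ and divide by $d^2$. For a unit vector $v$, this and (3) give

$$\sum_z\mu(z)\,v^*F_{z+B_1}v=\frac1d\sum_z\big(g_z^*F_{B_1}g_z\big)|v^*g_z|^2\ge\min_zg_z^*F_{B_1}g_z .$$

On the left, $F_{z+B_1}\preceq F_{B_2}$ for $z\in B_1$, and $\|F_{z+B_1}\|=\|F_{B_1}\|\le\beta$ for all $z$. Since $C\beta K^{-12}\le1$ for large $N$, it follows that

$$F_{B_2}\succeq\Big(\min_zg_z^*F_{B_1}g_z-1\Big)I. \tag{15}$$

Fix $z$. Then $g_z^*F_{B_1}g_z=x_0^*Hx_0$, where $H=\frac1d\sum_{t\in B_1}\pi(t)^*g_zg_z^*\pi(t)$. By (3), the eigenvalues $\lambda_j$ of $H$ lie in $[0,1]$. Their sum is $J:=|B_1|/d\ge K^s$. For $\eta>0$ we have $1+\eta\lambda_j\ge(1+\eta)^{\lambda_j}$, so

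$$\mathbb P(x_0^*Hx_0\le17)\le e^{17\eta}\prod_j(1+\eta\lambda_j)^{-1}\le e^{17\eta}(1+\eta)^{-J}.$$

For $\eta=J/17$, the right side is at most $(17e/J)^J$. This is at most $d^{-20}$ for large $d$, because $J\ge30\log d/\log\log d$. A union bound over $z$ and (15) give $F_{B_2}\succeq16I$. The failure probabilities in this proof sum to less than $d^{-10}$. $\square$

### 4.4 Small singular values and proof of Theorem 1

We use a discrete inequality of Remez type, obtained by a standard interpolation argument.

**Lemma 9.** *There is an absolute constant $C_0\ge2$ with the following property. Let $f(\xi)=\sum_{j=0}^{\delta-1}c_je^{2\pi i\xi j/N}$ with $\sum_j|c_j|\le1$, and let $\mathcal I$ be a closed interval of length $h>0$. Suppose that*

$$\nu\ge\max(1,h\delta/N),\qquad\max_{\mathcal I}|f|\ge e^{-\nu},\qquad61\nu/h\le\theta\le1/2 .$$

*Then $|f(\xi)|\ge\theta^{C_0\nu}$ for all but at most $\theta h$ integers $\xi\in\mathcal I$.*

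*Proof.* Suppose that $|f|<\eta$ at more than $\theta h$ integers of $\mathcal I$. Put $q=\lceil60\nu\rceil\le\theta h$ and $\rho=\lfloor\theta h/q\rfloor\ge\theta h/(2q)$. Taking every $\rho$-th of these integers, we find nodes $\xi_1,\dots,\xi_q$ with $|\xi_j-\xi_l|\ge\rho|j-l|$.

On the real line, $|f^{(q)}|\le(2\pi\delta/N)^q$. Lagrange interpolation with integral remainder therefore gives

$$e^{-\nu}\le\max_{\mathcal I}|f|\le\eta\sum_{j=1}^q\frac{(h/\rho)^{q-1}}{(j-1)!\,(q-j)!}+\frac{(2\pi\nu)^q}{q!}\le\eta\Big(\frac{4e}\theta\Big)^q+e^{-q},$$

where we used $q^q/q!\le e^q$. Since $e^{-q}\le\frac12e^{-\nu}$ and $q\le61\nu$, it follows that

$$\eta\ge\tfrac12e^{-\nu}\Big(\frac\theta{4e}\Big)^{61\nu}>\theta^{C_0\nu}$$

for a sufficiently large $C_0$. $\square$

*Proof of Proposition 7.* Put $\theta=\log^{-10}d$ and $\nu_1=12k\delta/N$, so that $K\le\nu_1\le CK$. For large $N$ we have $2\theta|B_6|\le d/\log^9d$. It thus suffices to bound $|A_w|$ from below outside a fraction $2\theta$ of $B_6$.

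Fix $r$ with $|r|_\infty\le6m$. In each frequency variable, $A_w(r,\cdot)$ has the form required in Lemma 9, because $\sum_j|w_jw_{j+r}|\le1$. Also $|A_w(r,0)|\ge\frac12$ by (6). In every application of the lemma below, $\nu/h\le C_0(\delta/N)\log(1/\theta)$. So the condition $61\nu/h\le\theta$ follows from $\delta\le N/\log^{11}N$.

*Case 2.* Apply Lemma 9 on $[-6k,6k]$ with $\nu=\nu_1$. This gives $\tau\ge\theta^{C_0\nu_1}\ge N^{-C}$, since $K\log(1/\theta)=300\log N$.

*Case 1.* First apply the lemma to $\xi_1\mapsto A_w(r,(\xi_1,0))$ with $\nu=\nu_1$. Outside a fraction $\theta$ of the values $\xi_1$, the modulus is at least $e^{-\nu_2}$, where $\nu_2=C_0\nu_1\log(1/\theta)$. For each of the remaining $\xi_1$, apply the lemma in $\xi_2$ with $\nu=\nu_2$. We obtain

$$\log(1/\tau)\le C_0^2\nu_1\log^2(1/\theta)\le C(\log N)^{1/2}(\log\log N)^{3/2}.$$

*Case 3.* By symmetry we may assume $0\le r\le6m\le t_0\delta/2$. The function $f=A_w(r,\cdot)$ extends to an entire function with $|f|\le1$ on the upper half-plane, and

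$$f(6ik)=\sum_j\overline{w_j}w_{j+r}\,e^{-\pi\nu_1j/\delta}.$$

Fix $0<\eta<t_0/8$, and let $N$, and hence $\delta$, be large. By the edge condition, each term with $j/\delta\le t_0/4$ has real part at least half its modulus. For $\eta/2\le j/\delta\le\eta$ we have $|w_jw_{j+r}|\ge c_{\varphi,\eta}/\delta$, since $|\varphi|$ is bounded below on $[\eta/2,t_0]$. Therefore

$$\operatorname{Re}f(6ik)\ge c'_{\varphi,\eta}e^{-\pi\nu_1\eta}-e^{-\pi\nu_1t_0/4}.$$

As $\nu_1\to\infty$ and $\eta$ is arbitrary, $\log(1/|f(6ik)|)=o(\nu_1)$, uniformly in $r$ and $\delta$.

For a bounded analytic function on the upper half-plane, $\log|f|$ is at most the Poisson integral of its boundary values [22, Chapter II]. The Poisson kernel at $6ik$ is at least $1/(12\pi k)$ on $[-6k,6k]$, and $\log(1/|f|)\ge0$. Hence

$$\int_{-6k}^{6k}\log\frac1{|f(\xi)|}\,d\xi\le12\pi k\log\frac1{|f(6ik)|}=o(k\nu_1).$$

Fix an integer $Q$ and divide $[-6k,6k]$ into $Q$ equal intervals. For large $N$, each of them contains a point where $|f|\ge e^{-\nu_1/Q}$. Lemma 9, applied on each interval with $\nu=\nu_1/Q$, gives $\tau\ge\theta^{C_0\nu_1/Q}\ge N^{-C/Q}$. Since $Q$ is arbitrary, $\tau\ge N^{-o(1)}$. $\square$

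*Proof of Theorem 1.* The transform $\mathcal F$ is unitary, so the error in (7) satisfies $\|e\|_2\le\|n\|_2/\tau$ on $B_6\setminus Z$. The event of Proposition 6 does not depend on $n$ or $T$. On this event, Theorem 5 gives the claimed estimate with $L=C\log^9d/\tau$. Proposition 7 bounds $1/\tau$, and the logarithmic factor is absorbed in each of the three cases. $\square$

### 4.5 Proof of Proposition 2

Fix $t\ne0$ and put $\eta^2=1-|A_w(t)|^2$. The vector $x_1=\pi(t)x_0$ is again standard Gaussian, and $Y_{x_1,w}(z)=Y_{x_0,w}(z-t)$. The standard complex Gaussians $x_0^*\pi(z)w$ and $x_0^*\pi(z-t)w$ have correlation of modulus $|A_w(t)|$. Hence

$$\mathbb E\|Y_{x_0,w}-Y_{x_1,w}\|_2^2=2d^2\eta^2.$$

Moreover, $\mathbb E|A_{x_0}(t)|^2=\operatorname{Var}\|x_0\|_2^2=d$. Since $\frac13+\frac13+\frac1{10}+\frac{20}d<1$, the inequalities of Markov and Chebyshev provide an $x_0$ such that both $x_0$ and $x_1$ lie in the given set and

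$$\|Y_{x_0,w}-Y_{x_1,w}\|_2^2\le20d^2\eta^2,\qquad\|x_0\|_2^2\ge d/2,\qquad|A_{x_0}(t)|\le d/4 .$$

For this object, $\operatorname{dist}(x_0,x_1)^2=2\|x_0\|_2^2-2|A_{x_0}(t)|\ge\|x_0\|_2^2$.

The data $y=Y_{x_1,w}$ are exact for $x_1$. For $x_0$, they carry noise of norm at most $9\eta\|x_0\|_2^2$. Applying the assumed bound to both objects gives $1\le9M\eta+\frac12$, which is the first claim.

Let $e_1$ be the first coordinate vector. For $t=(0,e_1)$, the support condition gives $|A_w(t)|\ge\cos(\pi\delta/N)$, so $\eta\le\pi\delta/N$. For $t=(e_1,0)$ and a Lipschitz profile, $\eta\le\|\pi(t)w-w\|_2\le C_\varphi/\delta$. $\square$

## 5 Conclusion and Future work

In this paper we showed that the lost subspace can be completed even when it contains almost all of the lifted unknowns. For typical two-dimensional objects, this gives noise amplification at most $(N/\delta+\delta)N^{o(1)}$ for every fixed window shape, whatever the zeros and the decay of its ambiguity function.

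Several questions remain. In one dimension, without a regular edge, our bound is only polynomial. For non-Lipschitz profiles with $\delta>\sqrt N$, the upper and lower bounds need not match. We verified (A1) and (A2) only for Gaussian objects, and we used all scan positions. Finally, the analysis is asymptotic, the constants are not optimized, and the algorithm has not been tested numerically.

## References

[1] A. Forstner, F. Krahmer, O. Melnyk, N. Sissouno. Well-conditioned ptychographic imaging via lost subspace completion. *Inverse Problems* 36, 2020. arXiv:2004.04458.

[2] J. M. Rodenburg, R. H. T. Bates. The theory of super-resolution electron microscopy via Wigner-distribution deconvolution. *Phil. Trans. R. Soc. A* 339, 1992.

[3] M. Iwen, A. Viswanathan, Y. Wang. Fast phase retrieval from local correlation measurements. *SIAM J. Imaging Sci.* 9, 2016.

[4] M. Iwen, B. Preskitt, R. Saab, A. Viswanathan. Phase retrieval from local measurements: improved robustness via eigenvector-based angular synchronization. *Appl. Comput. Harmon. Anal.* 48, 2020.

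[5] M. Perlmutter, S. Merhi, A. Viswanathan, M. Iwen. Inverting spectrogram measurements via aliased Wigner distribution deconvolution and angular synchronization. arXiv:1907.10773.

[6] M. Iwen, S. Merhi, M. Perlmutter. Lower Lipschitz bounds for phase retrieval from locally supported measurements. *Appl. Comput. Harmon. Anal.* 47, 2019.

[7] O. Melnyk, P. Römer. Background denoising for ptychography via Wigner distribution deconvolution. arXiv:2402.15353.

[8] M. Allain et al. Phasebook: a survey of selected open problems in phase retrieval. arXiv:2505.15351.

[9] K. Jaganathan, Y. C. Eldar, B. Hassibi. STFT phase retrieval: uniqueness guarantees and recovery algorithms. arXiv:1508.02820.

[10] D. Bartusel. Uncertainty principles as a tool for STFT phase retrieval. arXiv:2605.31507.

[11] J. de Dios Pont, P. Jaming, L. Liehr, M. A. Taylor. Prescribed holes in the time frequency plane and ptychographic phase retrieval. arXiv:2611.40713.

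[12] P. Grohs, M. Rathmair. Stable Gabor phase retrieval and spectral clustering. *Comm. Pure Appl. Math.* 72, 2019.

[13] P. Jaming, M. Rathmair. Gabor phase retrieval via semidefinite programming. arXiv:2310.11214.

[14] R. O. Schmidt. Multiple emitter location and signal parameter estimation. *IEEE Trans. Antennas Propag.* 34, 1986.

[15] R. Curto, L. Fialkow. Solution of the truncated complex moment problem for flat data. *Mem. Amer. Math. Soc.* 119, 1996.

[16] X.-L. Qi, D. Ranard. Determining a local Hamiltonian from a single eigenstate. *Quantum* 3, 2019.

[17] J. A. Cadzow. Signal enhancement: a composite property mapping algorithm. *IEEE Trans. Acoust. Speech Signal Process.* 36, 1988.

[18] G. E. Pfander, H. Rauhut. Sparsity in time-frequency representations. arXiv:0711.2503.

[19] P. Salanevich, N. Q. D. Strachan. Robustness to noise and erasures of Gabor frames in finite dimensions. arXiv:2509.01325.

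[20] C. Davis, W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.

[21] R.-D. Malikiosis. A note on Gabor frames in finite dimensions. *Appl. Comput. Harmon. Anal.* 38, 2015.

[22] J. B. Garnett. *Bounded Analytic Functions.* Academic Press, 1981.

[23] F. Lust-Piquard, G. Pisier. Non commutative Khintchine and Paley inequalities. *Ark. Mat.* 29, 1991.

[24] U. Haagerup, G. Pisier. Bounded linear operators between $C^*$-algebras. *Duke Math. J.* 71, 1993.

## A Proof of Lemma 8

We use the noncommutative Khintchine inequality [23] in the following form. Let $C_1,\dots,C_d$ be matrices of equal size, with at most $d^3$ rows and columns. For standard Gaussian $g\in\mathbb C^d$ and $p\ge\max(2,\log d)$,

$$\Big(\mathbb E\Big\|\sum_jg_jC_j\Big\|^p\Big)^{1/p}\le C\sqrt p\,\max\Big(\Big\|\sum_jC_jC_j^*\Big\|^{1/2},\Big\|\sum_jC_j^*C_j\Big\|^{1/2}\Big). \tag{16}$$

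The two terms in the maximum are the norms of the block row and the block column formed by the $C_j$. We iterate this inequality as in [24].

Write $x=x_0$ and

$$\Gamma=\sum_{j,l}\overline{x_j}x_lM_{jl},\qquad (M_{jl})_{z,z'}=\tfrac1db_{z,z'}\big(\pi(z)^*\pi(z')\big)_{jl}.$$

By (3), $\mathbb E\Gamma=\operatorname{diag}(b_{z,z})$. Let $x'$ be an independent copy of $x$. Then $g=(x+x')/\sqrt2$ and $h=(x-x')/\sqrt2$ are independent standard Gaussian vectors, and

$$\overline{x_j}x_l-\overline{x_j'}x_l'=\overline{g_j}h_l+\overline{h_j}g_l.$$

Jensen's inequality and two applications of (16), first in $h$ and then in $g$, give

$$\big(\mathbb E\|\Gamma-\mathbb E\Gamma\|^p\big)^{1/p}\le2\Big(\mathbb E\Big\|\sum_{j,l}\overline{g_j}h_lM_{jl}\Big\|^p\Big)^{1/p}\le Cp\,\Sigma .$$

Here $\Sigma$ is the largest of the norms of four block matrices: the row of all $M_{jl}$, the column of all $M_{jl}$, and the two square arrangements $(M_{jl})_{j,l}$ and $(M_{lj})_{j,l}$.

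For the row, (3) gives

$$\Big(\sum_{j,l}M_{jl}M_{jl}^*\Big)_{z,z''}=\frac1{d^2}\sum_{z'}b_{z,z'}b_{z'',z'}\operatorname{tr}\big(\pi(z)^*\pi(z'')\big)=\frac{\mathbb 1_{z=z''}}d\sum_{z'}b_{z,z'} .$$

Its norm is therefore at most $\sqrt{\zeta/d}$. The column has the same norm, since $M_{jl}^*=M_{lj}$.

After reordering indices, each square arrangement has $(z,z')$ block $\frac1db_{z,z'}W_{z,z'}$, where $W_{z,z'}$ is $\pi(z)^*\pi(z')$ or its transpose. The matrices $W_{z,z'}$ are unitary, so the Schur test bounds the norm by $\zeta/d\le\sqrt{\zeta/d}$.

Thus $\Sigma\le\sqrt{\zeta/d}$. Markov's inequality with $p=20\log d$ completes the proof. $\square$
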